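\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathbb K}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\Car}{\mathcal C}
\newcommand{\Sym}{\operatorname{Sym}}

\title{The Degree of Derivative B\'ezout Inversion\\
in Every Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a monic squarefree polynomial of degree $m\ge3$ over an
algebraically closed field, and let $sZ+tZ'=1$ be its canonical B\'ezout
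identity.  Zeng showed that in characteristic zero the pair $(s,t)$
generically determines $Z$.  We ask how many polynomials $Z$ share the single
cofactor $t$.  For a general $t$ of degree $m-1$, the answer is
$\binom{2m-2}{m}$ in characteristic zero and
\[
  [x^m]\,\frac{(1-x^p)^{\lceil(2m-2)/p\rceil}}{(1-x)^{m-1}}
\]
in characteristic $p$.  The second formula comes from a $p$-curvature identity
and a count of divisors of certain Cartier transforms.  We also treat general
cofactors of each degree $2\le k<m$.  In characteristic $p$ their fibers are
finite, of explicit length, when $m-1\le k(p-1)$, and otherwise consist of an
explicit number of affine spaces.  Over $\C$ and for $m\ge4$, the Galois group
of recovering $Z$ from $t$ is the full symmetric group.  In that case no
formula in radicals recovers $Z$ from $t$, whereas $t$ and any one nonleading
coefficient of $s$ generically determine $Z$ rationally.
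\end{abstract}

\section{Introduction}

Let $\K$ be algebraically closed of characteristic $p\ge0$, and let $m\ge3$.
A polynomial $Z=\prod_{i=1}^m(X-a_i)$ with distinct roots satisfies exactly one
identity
\begin{equation}\label{eq:bezout}
  sZ+tZ'=1,\qquad \deg t<m,\quad \deg s<m-1.
\end{equation}
Zeng~\cite{Zeng} studied the cost of computing this canonical pair from the
nodes.  The key step there recovers $Z$ from $(s,t)$ when $p=0$ and
$\deg t=m-1$, and it uses both cofactors.  But $t=(Z')^{-1}\bmod Z$ already has
$m$ coefficients, so
\[
  \Phi_m:Z\longmapsto t
\]
is a map between varieties of the same dimension.  We ask for its degree.
Equivalently, for a given $t$, how many node sets satisfy
$t(a_i)\prod_{j\ne i}(a_i-a_j)=1$ for all $i$?

The closest earlier count is that of Heine--Stieltjes theory.  For given $t$,
equation~\eqref{eq:bezout} is an inhomogeneous first-order version of Heine's
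spectral problem.  Shapiro~\cite[Proposition~1]{Shapiro} counts the solutions
of the homogeneous problem over $\C$ under a nonresonance condition; see
\cite{MasoeroShapiro} for a recent second-order variant.  In our setting
nonresonance holds exactly when $p=0$ or $p>m$, and then the classical count
carries over with little effort.  For $0<p\le m$ there are extraneous solutions
at infinity, often in families.  Osserman~\cite{Osserman} met a similar
difficulty when counting rational maps with prescribed ramification.  In another
direction, Gendron and Tahar~\cite{GendronTahar} count differentials on the
Riemann sphere with one zero and prescribed residues.  Our problem concerns
$dX/(tZ)$, with some residues and the positions of the other poles prescribed.

We prove three results.
\begin{enumerate}[leftmargin=2.1em]
\item A general $t$ of degree $m-1$ has exactly $N_p(m)$ preimages, where
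\begin{equation}\label{eq:N}
  N_0(m)=\binom{2m-2}{m},\qquad
  N_p(m)=[x^m]\,\frac{(1-x^p)^{\lceil(2m-2)/p\rceil}}{(1-x)^{m-1}}
  \quad(p>0).
\end{equation}
  This number is positive unless $p=2$ (Corollary~\ref{cor:degree}).
\item For $p>0$ and $2\le k<m$, we describe the fiber over every $t$ of degree
  $k$ outside an explicit hypersurface (Theorem~\ref{thm:positive}).  Either it
  is finite and we give its length, or it is a union of affine spaces along
  which the whole pair is constant.  The latter extend the family $X^p+cX+d$
  of~\cite{Zeng} to nonconstant cofactors.
\item Over $\C$, the monodromy group over the cofactors of degree $k$ is the
  full symmetric group whenever $3\le k<m$ (Theorem~\ref{thm:galois}).  For
  $m\ge4$ this excludes a reconstruction from $t$ by radicals, and shows that
  one further coefficient generically suffices for a rational one.
\end{enumerate}

The main work is in positive characteristic.  Its tools, the rank-one
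$p$-curvature formula and the Cartier operator, are classical~\cite{Katz}.  The
monodromy proof follows the usual strategy of finding a transposition and
excluding blocks; compare~\cite{Harris}.  We do not determine the Galois group
in positive characteristic, and we give no new algorithm for computing the pair.

\section{Equations and the classical count}\label{sec:setup}

\subsection{Multiplicities and valuations}

Fibers are taken as schemes.  The \emph{length} of a finite fiber is its number
of points counted with multiplicity.  A property holds for a \emph{general}
point if it holds on a nonempty Zariski-open set.

A \emph{valued field} is an extension of $\K$ with a nonarchimedean absolute
value that is trivial on $\K$.  A point of an affine scheme over such a field is
\emph{integral} if every regular function has absolute value at most $1$ there.
A bar denotes reduction to the residue field.  The Gauss norm $\|f\|$ of a
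polynomial is the largest absolute value of a coefficient; it is multiplicative.
We write $\Omega$ for an algebraic closure of $\K((c))$, valued so that $|c|<1$.

\begin{lemma}[Conservation of number]\label{lem:number}
Let $S$ be a smooth irreducible affine variety, and let
$\cY\subset S\times\A^h$ be defined by $h$ equations.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that every point of $\cY$ over a valued field with integral image
  in $S$ is integral.  Then $\cY\to S$ is finite and flat, so all its fibers
  have the same length.
\item Suppose that $S=\A^1$, with coordinate $c$, and that the fiber at $c=0$ is
  finite of length $\lambda$.  Then the integral solutions over $\Omega$ are
  isolated and have total multiplicity $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
At an isolated point of a fiber, the $h$ equations form a regular sequence on
$\A^h$.  Hence $\cY\to S$ is flat there
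\cite[Corollary to Theorem~22.5]{Matsumura}.  In (i) the morphism is affine and,
by the valuative criterion, proper.  It is therefore finite.  In (ii), over the
henselian ring $\K[[c]]$, the scheme splits into a finite part and a part with
empty special fiber~\cite[18.5.11]{EGA}.  The finite part is flat of rank
$\lambda$, and its $\Omega$-points are exactly the integral solutions.
\end{proof}

\subsection{The incidence scheme}

Fix $1\le k<m$.  A polynomial of degree $k$ is uniquely $t=q/c$, with $q$ monic
and $c\ne0$.  With $v=-cs$, equation~\eqref{eq:bezout} becomes
\begin{equation}\label{eq:main}
  qZ'-vZ=c.
\end{equation}
Since $Z$ is monic, this forces $\deg v\le k-1$ and $[X^{k-1}]v=m$.  We impose
these conditions on $v$ throughout.  Then \eqref{eq:main} consists of $m+k-1$
equations in the $m+k-1$ free coefficients of $(v,Z)$.  Allowing $c=0$, we
obtain a scheme $\cX$ and a projection
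\[
  \pi:\cX\to\A^{k+1},\qquad (q,c,v,Z)\longmapsto(q,c).
\]
For $c\ne0$, equation~\eqref{eq:main} makes $Z'$ invertible modulo $Z$.  These
remarks hold over every $\K$-algebra, so
$\pi^{-1}(q,c)\cong\Phi_m^{-1}(q/c)$ as schemes.

If $q=\prod_{j=1}^k(X-b_j)$ and $n\in\mathbb Z_{\ge0}^k$, put
\[
  |n|=\sum_jn_j,\qquad U_n=\prod_j(X-b_j)^{n_j},\qquad
  v_n=q\,\frac{U_n'}{U_n}=\sum_j\frac{n_j\,q}{X-b_j}.
\]

\begin{lemma}[Reduction]\label{lem:reduction}
Let $(q,c,v,Z)$ solve \eqref{eq:main} over a valued field, with $q$ and $c$
integral.  Then $v$ is integral.  If $|c|<\|Z\|$, some nonzero polynomial $f$ of
degree at most $m$ over the residue field satisfies $\bar qf'=\bar vf$.  If $Z$
is not integral, there is such an $f$ of degree less than $m$.
\end{lemma}

\begin{proof}
We have $\|Z\|\ge1$ and $\|v\|\,\|Z\|=\|qZ'-c\|\le\|Z\|$.  To obtain $f$, divide
\eqref{eq:main} by a coefficient of $Z$ of largest absolute value and reduce.
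If $\|Z\|>1$, the leading coefficient reduces to zero.
\end{proof}

\begin{proposition}[Nonresonant count]\label{prop:classical}
Let $p=0$ or $p>m$.  Then $\pi$ is finite and flat of degree
$\binom{m+k-1}{m}$.  In particular, every $t$ of degree $k$ has that many
preimages, counted with multiplicity.  If $q$ is squarefree, the fiber over
$(q,0)$ consists of the reduced points $(v_n,U_n)$ with $|n|=m$.
\end{proposition}

\begin{proof}
If $qf'=vf$ and $f\ne0$, the leading coefficients give $\deg f=m$ in the
coefficient field.  By the hypothesis on $p$, no such $f$ has degree less than
$m$.  Lemmas~\ref{lem:reduction} and~\ref{lem:number}(i) therefore show that
$\pi$ is finite and flat.

Let $q$ be squarefree and $c=0$, so that $Z'/Z=v/q$.  The multiplicity of every
root of $Z$ is nonzero in $\K$.  Thus $Z=U_n$ and $v=v_n$ with $|n|=m$, and each
such $n$ gives a solution.  A tangent vector to the fiber satisfies
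$q\dot Z'-v\dot Z=\dot vZ$, that is,
\begin{equation}\label{eq:tangent}
  (\dot Z/Z)'=\dot v/q.
\end{equation}
A derivative has no residues, while $\dot v/q$ has at most simple poles and
vanishes at infinity.  Hence $\dot v=0$.  Then $q\dot Z'=v\dot Z$ with
$\deg\dot Z<m$, so $\dot Z=0$.  The fiber is reduced and has
$\binom{m+k-1}{m}$ points.
\end{proof}

\section{Recovering the root polynomial from one cofactor}\label{sec:galois}

In this section $\K=\C$.  Let $G$ be the monodromy group of $\pi$ over the
complement of its branch locus.  By Proposition~\ref{prop:classical}, $G$ acts on
\[
  \Sigma=\{n\in\mathbb Z_{\ge0}^k:|n|=m\}.
\]
The space of ordered tuples of distinct $b_j$ is connected, and transport along
it at $c=0$ preserves the labels $n$.  Thus $G\subset\Sym(\Sigma)$ does not
depend on the tuple.

For $i\ne j$, an \emph{$ij$-line} is a maximal subset of $\Sigma$ on which all
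coordinates other than $n_i,n_j$ are constant.  The \emph{edge} $E_{ij}$ is the
$ij$-line on which those coordinates vanish.  The \emph{vertex} $o_i$ is the
point with $n_i=m$.

\begin{lemma}[Collision of two roots]\label{lem:collision}
Let $k\ge2$ and $i\ne j$.  Then $G$ contains
\begin{enumerate}[label=\textup{(\alph*)}]
\item a subgroup $H_{ij}$ whose orbits are the $ij$-lines;
\item a subgroup $J_{ij}$ that is transitive on $E_{ij}$ and fixes all other
  points;
\item a transposition of two points of $E_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $(i,j)=(1,2)$.  Restrict $\cX$ to the family $q_\delta=X(X-\delta)g$, where
$g=\prod_{j\ge3}(X-b_j)$ has fixed, distinct, nonzero roots.  The points over
$\delta=c=0$ have $Z=X^\mu\prod_{j\ge3}(X-b_j)^{n_j}$.  There is one for each
$12$-line, with $\mu=n_1+n_2$, and each has $v(0)=0$.

Put $u=-v(0)/g(0)$.  We claim that $(u,\delta)$ are local coordinates at each of
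these points.  A tangent vector with $\dot u=\dot\delta=0$ satisfies
\[
  q_0\dot Z'-v\dot Z-\dot vZ=\dot c .
\]
Evaluation at $X=0$ gives $\dot c=0$, so \eqref{eq:tangent} holds.  The poles of
$\dot v/q_0$ are simple because $\dot v(0)=0$.  As before,
$\dot v=\dot Z=0$.  The implicit function theorem proves the claim.

In each of these charts $c$ is a holomorphic function of $(u,\delta)$.  For small
$\delta\ne0$ its zeros are the points $(v_n,U_n)$ with $n$ on the given line.
They have $u=n_1\delta$, and they are simple by
Proposition~\ref{prop:classical}.  For $\delta=0$ the only zero is $u=0$.  Hence
\[
  c=\varepsilon(u,\delta)\,u(u-\delta)\cdots(u-\mu\delta),
\]
where $\varepsilon$ is holomorphic and has no zero outside the origin.  A
holomorphic function of two variables has no isolated zero, so
$\varepsilon(0,0)\ne0$.

Shrink the charts to disjoint bidiscs in which $\partial c/\partial u$ has
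exactly $\mu$ zeros for each $\delta$, counted with multiplicity.  Since $\pi$ is
proper, there is $\eta>0$ such that the charts contain all points with
$|\delta|,|c|<\eta$.  As $\delta\to0$,
\[
  \delta^{-\mu-1}c(\delta x,\delta)\longrightarrow\varepsilon(0,0)\,\Pi_\mu(x),
  \qquad \Pi_\mu(x)=x(x-1)\cdots(x-\mu),
\]
uniformly on compact sets.  The polynomial $\Pi_\mu$ has $\mu$ simple critical
points $\xi$, and $\Pi_\mu(\xi)\ne0$ at each.  For small $\delta\ne0$, the
critical points of $c(\cdot,\delta)$ in the chart are therefore simple, with
values
\begin{equation}\label{eq:critical}
  \delta^{\mu+1}\bigl(\varepsilon(0,0)\,\Pi_\mu(\xi)+o(1)\bigr).
\end{equation}
Moreover, all the zeros lie in the disc $|u|\le m|\delta|$, and on this disc
$|c|<C|\delta|^{\mu+1}$ with $C$ independent of $\delta$.

Fix a small $\delta\ne0$ and consider loops in the $c$-plane based at $0$.  Loops
in $|c|<\eta$ preserve each chart.  Two zeros in one chart can be joined by a
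path in $|u|\le m|\delta|$ that avoids the fibers over branch values, and the
image of this path is such a loop.  This proves (a).

The edge $E_{12}$ is the only line with $\mu=m$.  The same paths show that loops
in $|c|<C|\delta|^{m+1}$ act transitively on it.  By \eqref{eq:critical}, the
other charts are unramified over this disc.  This proves (b).

For (c) it suffices to find a critical value of $\Pi_m$ that is taken at only one
critical point.  Indeed, by \eqref{eq:critical} the corresponding fiber of $c$
then has a single ramification point, which is simple.  Each interval $(a,a+1)$,
for $a=0,\ldots,m-1$, contains one critical point of $\Pi_m$.  Let $M_a$ be the
absolute value of $\Pi_m$ there.  Then $M_a=M_{m-1-a}$, and
\[
  \left|\frac{\Pi_m(x+1)}{\Pi_m(x)}\right|=\frac{x+1}{m-x}<1
  \qquad\bigl(0<x<(m-1)/2\bigr)
\]
gives $M_0>\cdots>M_{\lfloor(m-1)/2\rfloor}$.  For odd $m$ the smallest $M_a$
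occurs once.  For even $m$ it occurs on two adjacent intervals, where $\Pi_m$ has
opposite signs.
\end{proof}

\begin{theorem}[Full monodromy]\label{thm:galois}
Over $\C$, if $3\le k<m$, then $G=\Sym(\Sigma)$.
\end{theorem}

\begin{proof}
Call two points equivalent if they are equal or their transposition lies in $G$.
This is a $G$-invariant equivalence relation.  Let $B$ be the class of $o_1$.  A
subgroup that fixes a point of $B$ preserves $B$.

Conjugating the transposition of Lemma~\ref{lem:collision} by $H_{12}$ shows that
$B$ contains a point $(a,m-a,0,\ldots,0)$ with $a<m$.  Since $H_{23}$ fixes
$o_1$, the class also contains the point with $n_1=a$ and $n_3=m-a$.  This point
is outside $E_{12}$.  Hence $J_{12}$ preserves $B$, and $o_2\in B$.  By the same
argument $B$ contains every vertex.

As $k\ge3$, each $H_{ij}$ fixes a vertex and so preserves $B$.  These groups
together act transitively on $\Sigma$.  Thus $B=\Sigma$, and $G$ contains every
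transposition.
\end{proof}

The hypothesis $k\ge3$ is needed.  A quadratic $t$ is even after a translation.
For odd $m$, the involution $Z(X)\mapsto-Z(-X)$ then acts nontrivially on its
general fiber and commutes with the monodromy.

Write $\C(t)\subset\C(Z)$ for the fields generated by the coefficients of $t$ and
of the generic monic polynomial $Z$ of degree $m$.

\begin{corollary}\label{cor:recover}
Let $m\ge4$.  The extension $\C(Z)/\C(t)$ has degree $\binom{2m-2}{m}$, has no
proper intermediate field, and is not solvable by radicals.  It is generated by
any one coefficient $[X^j]s$ with $0\le j\le m-3$.
\end{corollary}

\begin{proof}
Take $k=m-1$.  The group $G$ is the Galois group of the normal
closure~\cite{Harris}.  It is symmetric on at least $15$ letters, so it is not
solvable and its point stabilizers are maximal.  It remains to show that
$[X^j]s\notin\C(t)$.  Otherwise $[X^j]v$ would be constant on general fibers of
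$\pi$, and by continuity on the unramified fibers over $(q,0)$.  But
\[
  v_{o_1}-v_{o_2}=m(b_1-b_2)\prod_{i\ge3}(X-b_i)
\]
has degree $m-3$, and all its coefficients are nonzero when the $b_i$ are distinct
negative reals.
\end{proof}

\begin{corollary}\label{cor:strata}
Over $\C$, for $1\le k<m$, the monic squarefree polynomials of degree $m$ with
$\deg t=k$ form an irreducible variety of dimension $k+1$.  In particular, the
exceptional locus $[X^{m-1}]t=0$ of~\cite{Zeng} is an irreducible hypersurface in
the space of such polynomials $Z$.
\end{corollary}

\begin{proof}
This stratum is the part of $\cX$ where $c\ne0$.  By flatness, every component of
$\cX$ dominates $\A^{k+1}$.  There is only one, because $G$ is transitive by
Lemma~\ref{lem:collision}(a), or trivially if $k=1$.  Finally, $t$ is never
constant in characteristic zero, since $\deg Z'=m-1$.  Every component of the
exceptional locus has dimension $m-1$, so it is the closure of the stratum
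$k=m-2$.
\end{proof}

\section{Positive characteristic}\label{sec:positive}

\subsection{Ordinary cofactors}

Let $p>0$ and $2\le k<m$, and let $q=\prod_j(X-b_j)$ be squarefree.  Define
\[
  r=\left\lceil\frac{m+k-1}{p}\right\rceil,\qquad
  \ell=pr-(m+k-1),\qquad e=k-r.
\]
Thus $0\le\ell<p$, and $e\ge0$ exactly when $m-1\le k(p-1)$.  Let $\cI$ be the
set of $n\in\{0,\ldots,p-1\}^k$ such that $m-|n|=pd$ for an integer
$d=d(n)\ge0$.

We use the linear form of the Cartier operator,
\[
  \Car\Bigl(\sum_if_iX^i\Bigr)=\sum_if_{pi+p-1}Y^i.
\]
Its kernel consists of the derivatives of polynomials.  It satisfies
$\Car\bigl(fW(X^p)\bigr)=W\,\Car f$ and, by Wilson's theorem,
$f^{(p-1)}=-(\Car f)(X^p)$.  For $n\in\cI$, put
\[
  F_n=q^{p-1}/U_n,\qquad R_n=\Car F_n .
\]
Then
\begin{equation}\label{eq:degF}
  \deg F_n=k(p-1)-|n|=p(e+d)+\ell-1 .
\end{equation}
Consequently $e+d\ge0$ and $\deg R_n\le e+d-1$.  If $e+d=0$, then $R_n=0$.  If
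$e+d\ge1$, then
\begin{equation}\label{eq:hasse}
  [Y^{e+d-1}]R_n=[x^\ell]\prod_j(1-b_jx)^{p-1-n_j}.
\end{equation}

Call $q$, and each nonzero scalar multiple of it, \emph{ordinary} if it is
squarefree and \eqref{eq:hasse} is nonzero for all $n\in\cI$ with $e+d\ge1$.  The
exponents in \eqref{eq:hasse} are less than $p$, and their sum is at least
$\ell$.  By the binomial theorem, the right side is a nonzero polynomial in the
$b_j$.  Hence a general $t$ of degree $k$ is ordinary.  If $\ell=0$, every
squarefree one is.

\begin{theorem}[Fibers in characteristic $p$]\label{thm:positive}
Let $p>0$ and $2\le k<m$, and let $t$ be ordinary of degree $k$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $r\le k$, then $\Phi_m^{-1}(t)$ is finite of length
  \[
    [x^m]\,\frac{(1-x^p)^r}{(1-x)^k}.
  \]
\item If $r\ge k$, then $\Phi_m^{-1}(t)$ is a disjoint union of
  $\binom{k+\ell-2}{k-1}$ reduced affine spaces of dimension $r-k$, and $s$ is
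  constant on each.  In particular, the fiber is empty if $\ell=0$.
\end{enumerate}
\end{theorem}

\subsection{The linear equation and the $p$-curvature}

For $n\in\cI$, define linear maps
\[
  L_nf=qf'-v_nf=qU_n\,(f/U_n)',\qquad \Lambda_ng=\Car(gF_n).
\]
For $\deg\beta\le k-2$, put $\tilde\beta=\Car(\beta q^{p-1})$.  Then
\begin{equation}\label{eq:Lambda}
  \Lambda_n1=R_n,\qquad
  \Lambda_n\bigl(\beta\,U_nW(X^p)\bigr)=\tilde\beta\,W.
\end{equation}

\begin{lemma}[The linear equation]\label{lem:linear}
The map $\beta\mapsto\tilde\beta$ is an isomorphism
$\K[X]_{\le k-2}\to\K[Y]_{\le k-2}$.  The sequence
\[
  \K[X]_{<m}\xrightarrow{\ L_n\ }\K[X]_{\le m+k-2}
  \xrightarrow{\ \Lambda_n\ }\K[Y]_{\le k+d-2}\longrightarrow0
\]
is exact, and the kernel of its first map is $\{U_nW(X^p):\deg W<d\}$.
\end{lemma}

\begin{proof}
The maps have the stated targets because $\deg(\beta q^{p-1})\le pk-2$ and
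$\deg(gF_n)\le p(k+d)-2$.  If $\tilde\beta=0$, then $\beta q^{p-1}$ is a
derivative, and so is its quotient $\beta/q$ by $q^p$.  The residues of $\beta/q$
vanish, whence $\beta=0$.

If $L_nf=0$, then $f/U_n\in\K(X^p)$.  Its finite poles have order less than $p$,
so it is a polynomial in $X^p$.  This gives the kernel, and shows that the
cokernel of $L_n$ has dimension $k+d-1$.  Next,
$\Lambda_nL_nf=\Car\bigl((q^pf/U_n)'\bigr)=0$.  Finally, $\Lambda_n$ is surjective
by \eqref{eq:Lambda}, since the products $\tilde\beta W$ with $\deg W\le d$ span
its target.  That target also has dimension $k+d-1$, which proves exactness.
\end{proof}

Write $v/q=\sum_j\nu_j/(X-b_j)$, so that $\sum_j\nu_j=m$, and put
\[
  \Psi_v(Y)=\sum_j(\nu_j-\nu_j^p)\prod_{i\ne j}(Y-b_i^p).
\]
Define $P_0=1$ and $P_{i+1}=qP_i'-\bigl((i+1)q'+v\bigr)P_i$, and let
$Q_v=P_{p-1}$.  The coefficients of $Q_v$ are polynomials in those of $v$, and
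$\deg Q_v\le(p-1)(k-1)$.

\begin{lemma}[$p$-curvature identity]\label{lem:curvature}
Every solution $(c,v,Z)$ of \eqref{eq:main} over a $\K$-algebra satisfies
\begin{equation}\label{eq:curvature}
  \Psi_v(X^p)\,Z=c\,Q_v,\qquad \deg\Psi_v\le e-1 .
\end{equation}
Moreover, $Q_{v_n}=-U_nR_n(X^p)$ for $n\in\cI$.
\end{lemma}

\begin{proof}
Let $\partial=d/dX$ and $\nabla=\partial-v/q$.  Equation~\eqref{eq:main} says
that $\nabla Z=c/q$, and induction gives $\nabla^i(1/q)=P_i/q^{i+1}$.  Thus
$\nabla^pZ=cQ_v/q^p$.

Jacobson's formula $(\partial+f)^p=\partial^p+f^{(p-1)}+f^p$ holds in every
commutative differential ring of characteristic $p$; see~\cite[Section~7]{Katz}.
Here $\partial^p=0$, so $\nabla^p$ is multiplication by
\[
  \sum_j\frac{\nu_j-\nu_j^p}{(X-b_j)^p}=\frac{\Psi_v(X^p)}{q^p}.
\]
This proves the identity.  As $Z$ is monic,
$p\deg\Psi_v+m\le(p-1)(k-1)$, and hence $\deg\Psi_v\le k-1-r$.

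For $v=v_n$ we have $\nabla=U_n\circ\partial\circ U_n^{-1}$.  Therefore
\[
  Q_{v_n}=q^pU_n\bigl(1/(qU_n)\bigr)^{(p-1)}=U_nF_n^{(p-1)}=-U_nR_n(X^p).
  \qedhere
\]
\end{proof}

The next lemma takes the place of nonresonance.  It shows that no node escapes to
infinity, even as $c$ tends to zero.

\begin{lemma}[Integrality]\label{lem:integral}
Let $e\ge1$, and let $q\in\K[X]$ be ordinary.  Every solution $(v,Z)$ of
\eqref{eq:main} over a valued field with $0<|c|\le1$ is integral.  If $|c|<1$,
then $(v-v_n)/c$ is integral for exactly one $n\in\cI$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduction}, $v$ is integral.  If $|c|=\|Z\|=1$, nothing remains
to prove.  Otherwise $|c|<\|Z\|$, and the same lemma gives $\bar v/q=f'/f$ with
$\deg f\le m$.  Let $n_j\in\{0,\ldots,p-1\}$ be the multiplicity of $b_j$ in $f$,
reduced modulo $p$.  Comparing residues gives $\bar v=v_n$.  Also
$|n|\le\deg f\le m$, and $|n|\equiv m\pmod p$ because $\sum_j\nu_j=m$.  Thus
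$n\in\cI$.

The polynomial $Q_v$ is integral and reduces to $-U_nR_n(X^p)$.  Since $q$ is
ordinary and $e+d\ge1$, this reduction has degree exactly
\[
  |n|+p(e+d-1)=m+p(e-1).
\]
By \eqref{eq:curvature}, the degree of $Q_v$ is no larger.  Its leading
coefficient therefore has absolute value $1$, and that of $\Psi_v$ has absolute
value $|c|$.  Taking norms in \eqref{eq:curvature} gives
\[
  |c|=\|\Psi_v\|\,\|Z\|\ge|c|\,\|Z\|.
\]
Hence $\|Z\|=1$ and $\|\Psi_v\|=|c|$.  Finally, $|\nu_j-n_j|<1$, so
\[
  |\nu_j-n_j|=\bigl|(\nu_j-n_j)-(\nu_j-n_j)^p\bigr|
  =|\nu_j-\nu_j^p|=|\Psi_v(b_j^p)|\le|c|.
\]
Thus $(v-v_n)/c$ is integral.  When $|c|<1$, this property forces $\bar v=v_n$
and so determines $n$.
\end{proof}

\subsection{The count}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Suppose first that $e\le0$.  Lemma~\ref{lem:curvature}, applied over the
coordinate ring of the fiber, gives $\Psi_v=0$.  Thus $\nu_j^p=\nu_j$ for all $j$.
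These equations define a reduced finite set, so the fiber is the disjoint union of
its subschemes $v=v_n$, where $n\in\{0,\ldots,p-1\}^k$ and $|n|\equiv m\pmod p$.
Each such $n$ lies in $\cI$, because
\[
  |n|\le k(p-1)=m+pe+\ell-1<m+p.
\]
Write $Z=U_nX^{pd}+f$ with $\deg f<m$.  The remaining equation is $L_nf=c$.  By
Lemma~\ref{lem:linear} it is solvable exactly when $R_n=0$, and then it defines an
affine space of dimension $d$.  As $q$ is ordinary, $R_n=0$ means $d=-e$.

By \eqref{eq:degF}, the condition $d=-e$ says that the nonnegative integers
$p-1-n_j$ have sum $\ell-1$.  Since $\ell-1<p$, there are
$\binom{k+\ell-2}{k-1}$ choices.  This proves (b).  For $e=0$ these are exactly the
$n$ with $|n|=m$.  Their number is $[x^m](1+x+\cdots+x^{p-1})^k$, as (a) asserts.

Now let $e\ge1$.  Fix $q$ and let $c$ vary.  By Lemmas~\ref{lem:integral}
and~\ref{lem:number}(i), the solution scheme is finite and flat over
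$\A^1\setminus\{0\}$.  We may therefore compute the length of its fibers over
$\Omega$.  There Lemma~\ref{lem:integral} assigns a label $n\in\cI$ to each
solution.

Fix $n$, and choose a complement $V$ of $\ker L_n$ in $\K[X]_{<m}$.  Over $\Omega$,
the substitution
\[
  v=v_n+c\beta,\qquad Z=U_nW(X^p)+cy,
\]
with $\deg\beta\le k-2$, $W$ monic of degree $d$, and $y\in V\otimes\Omega$, is an
invertible affine change of coordinates.  After division by $c$,
equation~\eqref{eq:main} becomes
\begin{equation}\label{eq:blowup}
  L_ny=1+\beta\bigl(U_nW(X^p)+cy\bigr).
\end{equation}
This is a system of $m+k-1$ equations in $m+k-1$ unknowns over $\K[c]$.

The integral solutions of \eqref{eq:blowup} are exactly the solutions with label
$n$.  Indeed, an integral solution plainly has that label.  Conversely, for a
solution with label $n$, both $\beta$ and $Z$ are integral.  So is $W$, which
depends $\K$-linearly on $Z$.  So is $y$, because $L_ny=1+\beta Z$ and $L_n$ has a
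left inverse on $V$ defined over $\K$.

At $c=0$, Lemma~\ref{lem:linear} and \eqref{eq:Lambda} eliminate $y$ from
\eqref{eq:blowup} by linear algebra over $\K$.  What remains is
\[
  \tilde\beta\,W=-R_n .
\]
Here $R_n$ has degree exactly $e+d-1$, and $\tilde\beta$ ranges over all
polynomials of degree at most $k-2$.  Since $e-1\le k-2$, the special fiber is the
scheme of monic divisors of $R_n$ of degree $d$.  Its length is
$\binom{e+d-1}{d}$, because multiplication of monic polynomials of degrees $d$ and
$e-1$ is a finite flat map of that degree.

By Lemma~\ref{lem:number}(ii), the solutions with label $n$ have total multiplicity
$\binom{e+d-1}{d}$.  Summing over $\cI$ gives
\[
  \sum_{d\ge0}\binom{e+d-1}{d}\,[x^{m-pd}]\left(\frac{1-x^p}{1-x}\right)^k
  =[x^m]\,\frac{(1-x^p)^{k-e}}{(1-x)^k},
\]
which is (a).
\end{proof}

\begin{corollary}[Degree of the cofactor map]\label{cor:degree}
Let $m\ge3$.  In every characteristic, a general $t$ of degree $m-1$ has exactly
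$N_p(m)$ distinct preimages, with $N_p(m)$ as in \eqref{eq:N}.  If $p\ne2$, then
$\Phi_m$ is dominant and separable.
\end{corollary}

\begin{proof}
For $p=0$, use Proposition~\ref{prop:classical}.  For $p>0$ and $k=m-1$, we have
$r=\lceil2k/p\rceil\le k$, so a general fiber has length $N_p(m)$.  If $p=2$, this
length is $[x^m](1+x)^{m-1}=0$.

If $p$ is odd, then $m\le k(p-1)$, so some $n\in\cI$ has $d=0$.  In both cases of
the preceding proof, this $n$ contributes one solution of multiplicity one.  Hence
the Jacobian determinant of $\Phi_m$ is not identically zero.  The domain is
irreducible of dimension $m$, so the zero set of this determinant has smaller
dimension.  A general fiber avoids it and is reduced.
\end{proof}

Theorem~\ref{thm:positive} can fail for a squarefree cofactor that is not ordinary.
For $p=3$ and $m=6$, an ordinary cubic has exactly one preimage.  Yet all the
polynomials
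\[
  Z=(X^3-X)(X^3+\lambda)+1,\qquad\lambda\in\K,
\]
have the canonical pair $(1,X^3-X)$.

\section{Complexity consequences and remaining questions}\label{sec:conclusion}

By Strassen's degree bound~\cite{Strassen}, a rational map $\K^m\to\K^m$ whose
general fiber has $D\ge1$ points needs at least $\log_2D$ nonscalar operations in
any rational straight-line program.  Ordering the nodes multiplies the count of
Corollary~\ref{cor:degree} by $m!$.  Thus, for $p\ne2$, computing $t$ alone from the
nodes takes at least
\[
  \log_2\bigl(m!\,N_p(m)\bigr)
\]
nonscalar operations.  For $p=0$ this equals
$m\log_2m+(2-1/\ln2)\,m+O(1)$.  The bound of~\cite{Zeng} is $m\log_2m-O(m)$ for the
whole pair in characteristic zero, so the order is the same and the linear term is
improved.

We leave three questions open.  Is the Galois group of $\Phi_m$ symmetric in odd
characteristic when $m\ge4$?  What are the fibers over cofactors that are not
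ordinary?  Can the rational reconstruction of Corollary~\ref{cor:recover} be carried
out with a number of operations polynomial in $m$?

\section*{Reproducibility and disclosure}

No proof relies on machine computation.  Table~\ref{tab:degrees} lists values of
\eqref{eq:N}.  As a check, $N_0(3)$, $N_3(3)$ and $N_3(4)$ were also obtained by
direct elimination.  This note was written by a language model.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
 & $m=3$ & $m=4$ & $m=5$ & $m=6$ & $m=7$ & $m=8$\\
\midrule
$p=0$ & 4 & 15 & 56 & 210 & 792 & 3003\\
$p=2$ & 0 & 0 & 0 & 0 & 0 & 0\\
$p=3$ & 2 & 9 & 26 & 76 & 324 & 973\\
$p=5$ & 4 & 15 & 54 & 200 & 729 & 2751\\
$p=7$ & 4 & 15 & 56 & 210 & 790 & 2989\\
\bottomrule
\end{tabular}
\caption{The number of monic polynomials of degree $m$ with a given general cofactor
$t$, over an algebraically closed field of characteristic $p$.}
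\label{tab:degrees}
\end{table}

\end{document}
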